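# Sharing Sensors among Dynamic Observers of Timed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sensors dynamic observers need at a time to diagnose $n$ independent copies of a non-blocking, diagnosable timed automaton. The detection delay and the clock resources of each observer are fixed. Sensors are allotted, and observations pooled, once per time unit. We prove that the answer is $\alpha n+O(1)$ with a computable error bound, so the rate $\alpha$ can be computed to any precision. Already for one-clock automata, $\alpha$ can be irrational, and comparing it with an integer is undecidable.

## I. Introduction

Fault diagnosis [1] is the task of inferring, from the visible events of a system, that an invisible event $f$ has occurred. For timed automata [2] it was solved by Tripakis [3]. Bouyer, Chevalier and D'Souza [4] treated diagnosers with bounded clock resources.

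***Dynamic Observers.*** A dynamic observer [5] switches sensors on and off according to what it has seen. Cassez [6] extended these observers to timed automata and measured them by their mean cost per time unit. His Example 2 points to a second measure: there, a clock lowers the number of sensors that are on *simultaneously*.

This measure raises a new question when several plants share a power supply or a bus. Do $n$ plants need $n$ times as many sensors as one? Their observers can stagger the expensive periods. But the plants are nondeterministic and may make those periods coincide, and the budget must hold forever.

***Our Contribution and Related Work.*** We fix a non-blocking plant that is diagnosable within a given delay. Each copy has a dynamic observer with given resources, which reacts at once to that copy's events. At each integer time the observers pool their observations and redistribute the sensors. Let $w(n)$ be the least budget that suffices for $n$ copies. We prove:

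- $w(n)$ is computable (Section IV).
- There are a real $\alpha$ and a computable integer $C$ such that $\alpha n\le w(n)\le\alpha n+C$ for all $n$. Hence $\alpha$ is computable to any precision (Section V).
- $\alpha$ can be irrational, and "$\alpha\le k$" is undecidable, even for one-clock plants and delay 2 (Section VI).

The second item is the main result. It follows from a theorem on arbitrary finite games played with many tokens under a common budget. The indivisibility of the tokens costs only a constant, independent of their number and of the horizon.

The closest work we know is that of Nilsson and Ozay [7] on counting constraints. They compute open-loop, eventually periodic schedules for many copies of a *deterministic* transition system, and round a linear relaxation. Against an adversary, rounding must be done online, and the difficulty is to stop errors from accumulating. Restless bandits [8], [9] also share a budget, but have random transitions and an expected reward. In population control [10], one action is applied to all agents, and finite and infinite populations behave differently (see Remark 1).

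Our proofs borrow the twin plant of [3], the symbolic alphabets of [4], and the classical tools of uncrossing and level sets [11], [12]. The trees of Section V are akin to the splitting of beliefs in repeated games [13]. We do not address the mean-cost synthesis problem left open in [6].

## II. Preliminaries

### A. Timed Automata and Faults

We use timed automata (TA) with invariants and rational constants over $\Sigma\cup\{\tau,f\}$. The events $\tau$ and $f$ are unobservable, and each event of $\Sigma$ has its own sensor. Runs are finite and start in the initial state. The *trace* of a run is its timed word over $\Sigma$, including the final delay. The untimed language of a TA is effectively regular [2].

Let $\Delta\in\mathbb N$. A run is *non-faulty* if it contains no $f$. It is *$\Delta$-faulty* if at least $\Delta$ time units elapse after an $f$. A *plant* (for the delay $\Delta$) is a TA that is:

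- *non-blocking*: every run extends to runs of arbitrarily large duration;
- *$(\Sigma,\Delta)$-diagnosable*: no $\Delta$-faulty run has the trace of a non-faulty run.

### B. Resources

A *resource* $\mu=(Y,\max,\frac1m)$ fixes the clocks, the largest constant and the granularity of an observer [4], [6]. We allow $Y=\varnothing$. A *minimal guard* places each clock at a multiple of $\frac1m$ in $[0,\max]$, strictly between two consecutive such multiples, or above $\max$. The minimal guards form a finite partition of the valuations of $Y$.

### C. Probabilistic Automata

For matrices $M_0,M_1$ and a binary word $u=u_1\cdots u_j$, write $M_u=M_{u_1}\cdots M_{u_j}$.

**Theorem 1** ([14]; see [15, Theorem 1]). *Given stochastic matrices $M_0,M_1$ with entries in $\{0,\frac12,1\}$ and states $q_0\ne q_f$, it is undecidable whether $M_u(q_0,q_f)>\frac12$ for some word $u$.*

## III. Fleet Diagnosis Problems

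### A. The Model

Let $\bar A$ be the product of a plant $A$ with a TA that emits a *tick* $\sharp$ at each positive integer time. Ticks are always observed and need no sensor. They cut a run into *slots* $0,1,2,\dots$

A *decision* is a pair $(R,S)$ with $R\subseteq Y$ and $S\subseteq\Sigma$. It tells the observer to reset the clocks in $R$ and wait for the next event in $S\cup\{\sharp\}$. That event, together with the minimal guard that holds when it occurs, is the next *reading*.

A *history* is an alternating word $d_0o_1d_1\cdots o_jd_j$ of decisions and readings. A run of $\bar A$ *follows* it if these decisions, applied along the run, give exactly these readings. The *observation* of the run is then the timed word of the $j$ events read, with exact dates and the final delay. The decision after a tick belongs to the new slot.

### B. Fleet Observers

A *fleet run* is an $n$-tuple of runs of $\bar A$ with the same duration and the same number of ticks.

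**Definition 1 (Fleet Observer).** A fleet observer consists of $n$ functions. The $i$-th gives the next decision for copy $i$, which has its own copy of $Y$. Its arguments are the readings of all copies in the completed slots and the readings of copy $i$ in the current slot.

The observer is *correct* if there are no two fleet runs, with equal observations in every copy, such that some copy is $\Delta$-faulty in one and non-faulty in the other.

Thus a correct observer lets a diagnoser name each faulty copy within $\Delta$ time units.

The *contribution* of a copy to a slot is the largest $|S|$ among its decisions in that slot. The *load* of the slot is the sum of the contributions. The *width* of an observer is the largest load of any slot of any fleet run. Let $w(n)$ be the least width of a correct observer. Observing everything is correct, so $w(n)\le n|\Sigma|$. The *sensor rate* is
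$$\alpha=\inf_{n\ge1} w(n)/n .$$

**Example 1.** A plant emits $a$ at times $\frac12,\frac32,\dots$ until a fault silences it forever. Let $\Delta=3$. Watching each copy in every other slot is correct. Each copy must be watched in slot 1 or slot 2, or else a fault just after its first $a$ is noticed too late. So $w(n)=\lceil n/2\rceil$ and $\alpha=\frac12$.

### C. The Problems

**Problem 1 (Fleet Width).**
INPUTS: $\Delta$, a plant $A$, a resource $\mu$, and $n\ge1$.
PROBLEM: Compute $w(n)$ and a correct observer of that width.

**Problem 2 (Sensor Rate).**
INPUTS: $\Delta$, a plant $A$, and a resource $\mu$.
PROBLEM:
(A) Given a rational $\varepsilon>0$, compute $\alpha$ to within $\varepsilon$.
(B) Given $k\in\mathbb N$, is $\alpha\le k$?

## IV. Computing the Width of a Fleet

### A. Token Games

**Definition 2 (Arena).** An arena has a finite set $P$ of states, an initial state $p_0$, and a finite set $\mathit{Act}$ of actions. Each action $a$ has a source $\mathrm{src}(a)\in P$, a cost $c(a)\in\mathbb N$, and a nonempty set of successors in $P$. Every state is the source of some action.

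The *token game* starts with $x(p)$ tokens on each state $p$. In each round, Min gives every token an action whose source is the token's state. The *load* of the round is the sum of the costs. Max then moves each token, separately, to a successor of its action.

Let $W(x)$ be the least bound that Min can impose on all loads forever. We write $np_0$ for the configuration with $n$ tokens on $p_0$.

### B. From Fleets to Token Games

**Theorem 2.** *From $\Delta$, a plant $A$ and $\mu$, one can compute an arena with costs at most $|\Sigma|$ such that $w(n)=W(np_0)$ for all $n$. Problem 1 is solvable, and a finite-state observer is optimal.*

*Proof.* Call a word *feasible* if it is a prefix of a history followed by some run. Call a history *confusing* if it is followed by a $\Delta$-faulty run and a non-faulty run with the same observation.

Both languages are untimed languages of TA. For the first, let $\bar A$ guess the decisions and maintain the clocks $Y$. For the second, synchronize two copies of $\bar A$ on the events read, forbid $f$ in one, and measure the time since the first $f$ in the other. So we can compute a deterministic finite automaton $\mathcal D$ whose state tells whether the word read is feasible and whether it is confusing.

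*Correctness is local.* We claim that an observer is correct iff no fleet run gives a copy a confusing history. Fleet runs with equal observations have equal histories, which proves the "if" part.

Conversely, suppose that copy $i$ gets a confusing history with $k$ ticks, witnessed by runs $\rho,\rho'$ of duration $t\in[k,k+1]$. Cut the runs of the other copies at the start of slot $k$. As $A$ is non-blocking, they extend to duration $t$ without a further tick. Now put $\rho$, or $\rho'$, in position $i$. The readings of the completed slots and those of copy $i$ are unchanged, hence so are the decisions based on them. The two fleet runs violate correctness.

*The arena.* A *boundary state* is a state of $\mathcal D$ reached by a feasible word that is empty or ends with a tick reading. A *policy* maps tick-free sequences of readings to decisions. Its *plays* from a boundary state $p$ are the feasible continuations from $p$ that obey it and have no tick except possibly in their last letter. By non-blocking, every play extends to one that ends with a tick.

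The policy is *safe* if no play leads to a confusing history. Its *quota* is the largest $|S|$ in a play. Its *outcomes* are the states reached by the plays that end with a tick.

For $b\le|\Sigma|$ and a set $X$ of boundary states, create an action with source $p$, cost $b$ and successors $X$ whenever some safe policy from $p$ has quota at most $b$ and outcomes in $X$. A finite safety game on $\mathcal D$ decides this and gives a finite-state policy. Let $P$ be the largest set of boundary states in which every state has an action with all successors in $P$. Keep only such actions, and let $p_0$ be the initial state of $\mathcal D$.

*From observers to strategies.* Take a correct observer and a fleet run up to the start of a slot. The observer hands each copy a policy. Choose, for each copy, any play of its policy that ends with a tick. These plays occur together in a fleet run: take, separately for each copy, a run that follows its extended history and stops at that tick.

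It follows that the policies are safe, that the sum of their quotas is at most the width, and that every tuple of outcomes occurs. So all boundary states met under a correct observer lie in $P$. In particular $p_0\in P$. Min can simulate the observer by playing, for each token, the quota and outcomes of its policy. Hence $W(np_0)\le w(n)$.

*From strategies to observers.* At the start of each slot, the observer computes the $n$ states of $\mathcal D$, asks Min for $n$ actions, and applies the corresponding policies. No history is confusing, and the width is at most Min's bound. Hence $w(n)\le W(np_0)$.

Finally, testing a bound on $W(np_0)$ means solving a finite safety game, which also yields a finite-state strategy. ∎

## V. The Width Is Linear up to a Constant

In the *relaxed game* on an arena, a configuration is a vector $x\in\mathbb R_{\ge0}^P$. Min may divide the mass on a state among its actions in any way. Max must send all the mass that plays one action to a single successor.

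**Theorem 3.** *Consider an arena with largest cost $c_{\max}$. Put $d=|P|+|\mathit{Act}|$ and $\kappa=(7\cdot2^d)^{2^{d+1}}$. There is a nonempty set $H\subseteq[0,c_{\max}]^P$ such that $F(x)=\sup_{h\in H}h\cdot x$ has the following properties.*

1. *$F(x)\le W(x)\le F(x)+\kappa\,c_{\max}$ for all $x\in\mathbb N^P$.*
2. *If Min can keep all loads at most $b$ in the relaxed game from $x$, then $F(x)\le b$.*

We describe strategies of Max by trees, called plans. Rounding loses an explicit amount at each branching of a plan. We bound the total loss by counting uncrossing operations.

### A. Uncrossing under Monotone Maps

Two sets *cross* if neither contains the other. A *process* on a finite set $V$ starts with the empty multiset and applies finitely many of the following operations:

- *insert* a subset of $V$;
- *remove* a member;
- *map* every member by one inclusion-preserving function $\psi:2^V\to2^V$, which may differ each time;
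- *uncross* two crossing members $S,S'$, replacing them by $S\cap S'$ and $S\cup S'$.

We use the following classical fact.

$(*)$ *If $S$ and $S'$ cross, then any set $Z$ crosses at most as many of $S\cap S'$, $S\cup S'$ as of $S$, $S'$.*

Indeed, if $Z$ is comparable with $S$ or $S'$, it is comparable with their union or their intersection. If it is comparable with both, it lies below both or above both, and so it is comparable with both new sets.

Counting crossing pairs gives a quadratic bound on the number of uncrossings. We need a linear one.

**Lemma 1.** *Suppose that a process makes $I$ insertions and holds at most $r$ distinct sets just before each uncrossing. Then it makes at most $(7r)^{2r}I$ uncrossings.*

*Proof.* Put $K_1=0$ and $K_r=13r^2(1+3K_{r-1})$. Then $1+K_r\le39r^2(1+K_{r-1})$, so $K_r\le(7r)^{2r}$. We prove the bound $K_rI$ by induction on $r$. For $r=1$ no uncrossing is possible, so let $r\ge2$.

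Cover the uncrossings by disjoint *phases*. Phase $j$ starts just before the first uncrossing not yet covered. Let $k_j$ be the number of members at that moment. Choose as *pivot* a set $Z$ with at least $k_j/r$ copies. A map operation replaces the pivot by its image. The phase is *complete*, and ends, as soon as no copy of the pivot remains. Only the last phase can be incomplete.

Let $I_j$ be the number of insertions in phase $j$, and put $s_j=k_j+I_j$.

*Phase $j$ has at most $(1+3K_{r-1})s_j$ uncrossings.* Consider the number of members that cross the pivot. By $(*)$ and monotonicity, only insertions can raise it. Each uncrossing that uses a copy of the pivot lowers it by one. So there are at most $s_j$ such uncrossings.

The members different from the pivot form a process of their own. It begins by inserting them, and it removes at once any member that becomes equal to the pivot. An uncrossing with the pivot appears in it as one removal and two insertions. It therefore makes at most $3s_j$ insertions. Before each of its uncrossings it holds at most $r-1$ distinct sets, because the pivot is present in the full process. By induction it makes at most $3K_{r-1}s_j$ uncrossings.

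*The sum of the $s_j$ is at most $13r^2I$.* For a multiset with $k$ members, let $Q$ be $k^2$ plus the number of ordered crossing pairs of members. Then $k^2\le Q\le2k^2$. An insertion raises $Q$ by at most $4k+1$, and so raises $\sqrt Q$ by at most 2. No other operation raises $Q$. The total decrease of $\sqrt Q$ is thus at most $2I$.

An operation lowers the number of copies of the pivot by at most one. Suppose it lowers this number from $z$ to $z-1$. Then $Q$ falls by at least $z$:

- A removal lowers $k^2$ by $2k-1\ge z$.
- An uncrossing of $Z$ with $S$ destroys the crossings of $S$ with all $z$ copies. The two new sets are comparable with $Z$ and with each other, and $(*)$ covers the other members.

During phase $j$ we have $\sqrt Q\le\sqrt2\,s_j$, so this operation lowers $\sqrt Q$ by at least $z/(3s_j)$. A complete phase contains such an operation for each $z=1,\dots,\lceil k_j/r\rceil$. The decreases of $\sqrt Q$ in it therefore total at least
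$$\frac{k_j^2}{6r^2(k_j+I_j)}\ \ge\ \frac{k_j-I_j}{6r^2}.$$
Summing over the complete phases gives $\sum(k_j-I_j)\le12r^2I$, and hence $\sum s_j\le(12r^2+2)I$. An incomplete phase has $s_j\le I$. As $12r^2+3\le13r^2$, the claim and the lemma follow. ∎

### B. Plans

Theorem 3 is trivial if $c_{\max}=0$. Otherwise divide all costs by $c_{\max}$. Put $V=P\sqcup\mathit{Act}$, and extend $c$ by zero on $P$, so that $c\in[0,1]^V$.

We cut a round into *steps* of three kinds. Each has an operator $T$ on $[0,1]^V$.

- A *move* is given by nonempty sets $E(u)\subseteq V$. Max sends each token on $u$ into $E(u)$. We put $(Th)(u)=\max_{v\in E(u)}h(v)$.
- A *transfer* $(u,v)$ lets Min send any number of tokens from $u$ to $v$. We put $(Th)(u)=\min(h(u),h(v))$ and keep the other coordinates.
- A *test* records the load $c\cdot x$ of the current configuration $x$. Here $T$ is the identity.

A round starts with a move without choice, which sends each state to its first action. Transfers from each first action to the other actions with the same source follow. Then come a test and a move from actions to their successors. In a move, $E(u)=\{u\}$ for the vertices not mentioned.

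Fix a finite number of rounds. Number their steps $0,\dots,L-1$, and let $T_t$ be the operator of step $t$. For $x\in\mathbb N^V$, let $W_t(x)$ be the value of the largest recorded load in the game that starts from $x$ at step $t$. Put $W_L=0$.

**Definition 3 (Plan).** A plan of level $t$ is a finite tree with a *vector* $h\in([0,1]\cap\mathbb Q)^V$ and a *defect* $e\ge0$. It has one of three forms.

1. It is a *leaf* with $e=0$. Either $t=L$ and $h=0$, or step $t$ is a test and $h=c$.
2. It has one child, a plan $(h',e')$ of level $t+1$. Then $h=T_th'$ and $e=e'$.
3. Step $t$ is a transfer $(u,v)$, and there are two children $(h^1,e^1)$, $(h^2,e^2)$ of level $t+1$. They carry rational weights $\lambda_1,\lambda_2\ge0$ of sum 1, and $h=\lambda_1h^1+\lambda_2h^2$ satisfies $h(u)=h(v)$. The defect is $e=\lambda_1e^1+\lambda_2e^2+\ell$, where
$$\ell=\sum_{i=1,2}\lambda_i\,\bigl(h^i(u)-h^i(v)\bigr)^+ .$$

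**Lemma 2.** *Let $h$ be the vector of a plan of level $t$, and let $x\in\mathbb R_{\ge0}^V$. From $x$ at step $t$, Max can force the largest recorded load to be at least $h\cdot x$. He never separates mass lying on one vertex, and Min may transfer real amounts.*

*Proof.* We use induction on the plan. Leaves are immediate.

Consider a node with one child $h'$. At a move, Max sends all of $u$ to a vertex of $E(u)$ that maximizes $h'$. At any kind of step, the next configuration $y$ then satisfies $h'\cdot y\ge(T_th')\cdot x$.

At a node with two children, $h\cdot y=h\cdot x$ because $h(u)=h(v)$. Max continues with a child that satisfies $h^i\cdot y\ge h\cdot y$. ∎

**Lemma 3.** *For every $t$ and $x\in\mathbb N^V$, some plan of level $t$ satisfies $W_t(x)\le h\cdot x+e$.*

*Proof.* We use downward induction on $t$. The case $t=L$ is clear.

At a test, $W_t(x)=\max(c\cdot x,W_{t+1}(x))$. Take the leaf $c$, or extend the plan for $W_{t+1}(x)$.

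At a move, let $y$ result from an optimal choice of Max, and let $(h',e')$ be a plan for $y$. Then $h'\cdot y\le(T_th')\cdot x$, so one child suffices.

At a transfer $(u,v)$, Min can send $j=0,\dots,J$ tokens, where $J=x(u)$. For each $j$, take a plan $(h^j,e^j)$ for the resulting configuration, and put $\sigma_j=h^j(u)-h^j(v)$. Then
$$W_t(x)\le h^j\cdot x-j\sigma_j+e^j\qquad(0\le j\le J).\tag{1}$$
If $\sigma_0\le0$, take $j=0$. If $\sigma_J\ge0$, take $j=J$. In both cases the right side of (1) equals $(T_th^j)\cdot x+e^j$, and one child suffices.

Otherwise there is a $j$ with $\sigma_j>0\ge\sigma_{j+1}$. Choose $\lambda\in[0,1)$ with $\lambda\sigma_j+(1-\lambda)\sigma_{j+1}=0$. Join the plans $j$ and $j+1$ with weights $\lambda$ and $1-\lambda$. The resulting vector has $h(u)=h(v)$, and $\ell=\lambda\sigma_j$. Since
$$-\lambda j\sigma_j-(1-\lambda)(j+1)\sigma_{j+1}=\lambda\sigma_j ,$$
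averaging the two instances of (1) gives $W_t(x)\le h\cdot x+e$. ∎

**Lemma 4.** *Every plan has defect at most $\kappa$.*

*Proof.* For a node $\nu$, let $\pi_\nu$ be the product of the weights on the path from the root, where an only child has weight 1. The $\pi_\nu$ of the leaves sum to 1. The defect is $e=\sum\pi_\nu\ell_\nu$, summed over the nodes with two children.

Choose an integer $N\ge1$ such that all $m_\nu=N\pi_\nu$ and all $m_\nu h_\nu(v)$ are integers. Let $\mathcal C_\nu$ be the multiset of the $m_\nu$ sets
$$\{v\in V: m_\nu h_\nu(v)\ge j\},\qquad j=1,\dots,m_\nu .$$
It is the unique chain of $m_\nu$ sets in which each $v$ occurs $m_\nu h_\nu(v)$ times. Exactly $m_\nu(h_\nu(u)-h_\nu(v))^+$ of its members contain $u$ but not $v$.

Define $\psi_t$ by $\mathbf 1_{\psi_t(S)}=T_t\mathbf 1_S$. This map preserves inclusion. Each coordinate of $T_t$ is a maximum or minimum of coordinates, so $\psi_t(\{h\ge\theta\})=\{T_th\ge\theta\}$ for every $\theta$.

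We build a process that holds, for $t=L,L-1,\dots$ in turn, the union of the $\mathcal C_\nu$ over the nodes of level $t$. It first inserts the chains of level $L$. It passes from level $t+1$ to level $t$ as follows.

1. For each node $\nu$ of level $t$ with two children, uncross within the union of their two chains until a chain remains. This terminates because $\sum|S|^2$ increases. Uncrossing preserves the number of occurrences of each vertex, so the result is $\mathcal C_\nu$.
2. Map all members by $\psi_t$. This turns the chain of an only child into that of its parent. It fixes the chains made in item 1, since $T_th_\nu=h_\nu$ for those nodes.
3. Insert the chains of the leaves of level $t$.

In item 1, let $(u,v)$ be the transfer. The number of members that contain $u$ but not $v$ falls from $m_\nu\ell_\nu$ to 0. One uncrossing lowers this number by at most one, because if both old sets have the property, so do both new ones. So the process makes at least $\sum m_\nu\ell_\nu=Ne$ uncrossings.

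It makes exactly $N$ insertions. Lemma 1 with $r=2^d$ gives $Ne\le\kappa N$. ∎

*Proof of Theorem 3.* Let $H$ consist of the vectors of all plans of level 0, for all numbers of rounds, restricted to $P$. The strategies of Lemma 2 are legal in both the token game and the relaxed game. This gives $F\le W$ and item 2.

By Lemmas 3 and 4, Min can keep the load at most $F(x)+\kappa$ for any finite number of rounds. Only finitely many configurations are reachable from $x\in\mathbb N^P$, so she can do so forever. It remains to multiply by $c_{\max}$. ∎

### C. Approximating the Sensor Rate

**Theorem 4.** *From $\Delta$, a plant $A$ and a resource $\mu$, one can compute an integer $C$ such that*
$$\alpha n\le w(n)\le\alpha n+C\qquad\text{for all }n\ge1 .$$
*Consequently Problem 2(A) is solvable.*

*Proof.* Apply Theorem 3 to the arena of Theorem 2, and put $C=\kappa|\Sigma|$. Since $F(np_0)=nF(p_0)$, we get $nF(p_0)\le w(n)\le nF(p_0)+C$. Hence $\alpha=F(p_0)$. For $n\ge C/\varepsilon$, the computable number $w(n)/n$ is within $\varepsilon$ of $\alpha$. ∎

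**Remark 1.** Lemma 4 uses the fact that all nodes of one level share a map $\psi_t$. If Max could choose between commands common to all tokens, indivisibility could cost a linear amount, in the spirit of the examples in [10].

For instance, start with a pile of $n$ tokens and an empty stock. In each round Min cuts the pile into two parts, and Max has two options. He may return one part to the stock and keep the other as the pile. Or he may retire one part as *bad* and the other as *good*, and make the stock the new pile. The load is the number of bad tokens.

With divisible tokens, Min always cuts evenly and the load stays at most $n/2$. With whole tokens, Max shrinks the pile until one part is empty, and then retires the other as bad. Repeating this, he reaches load $n$.

## VI. The Exact Sensor Rate

### A. From Arenas to Plants

An observer cannot influence a plant, so we encode Min's actions by the sensors that are left off.

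Let $G$ be an arena with costs at most 6 in which the successors of each action $a$ are $\mathrm{next}(a,0)$ and $\mathrm{next}(a,1)$, possibly equal. Let $\Sigma$ consist of the bits $0,1$ and, for each action $a$, a separate *block* $E_a$ of $7-c(a)$ events. Put $D=|\Sigma|-7$, so that $|\Sigma\setminus E_a|=D+c(a)$.

The automaton $A_G$ acts only at the times $k+\frac12$. Normally it emits one arbitrary bit $\gamma_k$ in slot $k$. At most once, just before its emissions in some slot $k$, it performs $f$ and selects one of the following deviations:

- **(F1)** $\gamma_k$ is omitted.
- **(F2)** $\gamma_k$ is preceded by two events from different blocks.
- **(F3)** $k=0$, and $\gamma_0$ is preceded by an event of $E_a$ with $\mathrm{src}(a)\ne p_0$.
- **(F4)** $\gamma_k$ is preceded by an event of $E_a$, and $\gamma_{k+1}$ by an event of $E_{a'}$, with $\mathrm{src}(a')\ne\mathrm{next}(a,\gamma_k)$.

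It then behaves normally again. One clock suffices, and $A_G$ is a plant for $\Delta=2$.

For a fleet observer, say that a copy *plays $a$* in a slot if its first decision in that slot leaves some sensor of $E_a$ off. Say that it is *full* if this decision switches on all of $\Sigma$.

**Lemma 5.** *For $A_G$, $\Delta=2$ and any resource, the following hold.*

1. *$w(n)\le Dn+W(np_0)$.*
2. *Take a correct observer and a fault-free fleet run. In every slot, each copy is either full and contributes $D+7$, or plays exactly one action $a$ and contributes at least $D+c(a)$. An action played in slot 0 has source $p_0$. If a copy plays $a$ in slot $k$ and $a'$ in slot $k+1$, then $\mathrm{src}(a')=\mathrm{next}(a,\gamma_k)$.*

*Proof.* (1) Follow an optimal strategy of Min, with one token per copy. If the token plays $a$, observe $\Sigma\setminus E_a$ throughout the slot. Then move the token to $\mathrm{next}(a,\gamma)$, where $\gamma$ is the bit seen, or 0 if none was seen. A non-faulty copy shows one bit per slot and no other event of $\Sigma$. Deviation (F1) shows as a missing bit. In (F2)–(F4), at least one extra event is observed. So the observer is correct.

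(2) A copy gives no reading between the start of a slot and its bit. Its first decision is therefore still in force when the bit is due. If this decision left a bit $\gamma$ off, then emitting $\gamma$ and omitting it by (F1) would give the same observations forever. So both bits are on.

Similarly, suppose that sensors from two blocks were off, or that one of the two conditions on sources failed. Then (F2), (F3) or (F4) could be inserted using only events whose sensors are off. No observation would ever change, which contradicts correctness. ∎

### B. An Irrational Rate

**Theorem 5.** *There is a one-clock plant whose sensor rate, for $\Delta=2$ and any resource, is $27+\varphi$, where $\varphi=(1+\sqrt5)/2$.*

*Proof.* Let $G$ have the following six actions, each labelled by its cost:
$$p_0\xrightarrow{1}p,\quad p_0\xrightarrow{3}p',\quad p\xrightarrow{2}p,\quad p\xrightarrow{4}p',\quad p'\xrightarrow{0}p'',\quad p''\xrightarrow{0}p .$$
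Then $|\Sigma|=34$ and $D=27$. Put $\beta=1/\varphi$, so that $\beta^2=1-\beta$ and $\varphi=1+\beta=2-\beta^2$.

*Upper bound.* Start the relaxed game with mass 1 on $p_0$. In round $k$, Min sends mass $y_k=\frac{\beta^2}{2}\bigl(1-(-\beta)^{k+1}\bigr)$ to $p'$. This mass is available, because $0\le y_k\le\beta/2<\frac13$ for all $k$. The first load is $1+2y_0=\varphi$. For $k\ge1$, with $y_{-1}=0$, the load is
$$2+2(y_k-y_{k-1}-y_{k-2})=2-\beta^2=\varphi .$$
Theorem 3 and Lemma 5(1) give $\alpha\le D+\varphi$.

*Lower bound.* Put $U(p)=2/\beta^2$, $U(p_0)=U(p)-1$, $U(p')=2$ and $U(p'')=2/\beta$. Every action $a$, with successor $s$, satisfies $c(a)+\beta U(s)=U(\mathrm{src}(a))$. Moreover $0\le U<7$.

Take a correct observer and an unending fault-free behaviour. Let $D+g_k$ be the contribution of one copy to slot $k$. By Lemma 5(2), all $g_k\ge0$. The copy follows a path of $G$ until its first full slot, if there is one, and there $g_k=7$. Telescoping gives $\sum_k\beta^kg_k\ge U(p_0)$.

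Summing over the copies, the width is at least $Dn+(1-\beta)U(p_0)n=(D+\varphi)n$. ∎

### C. Problem 2(B) Is Undecidable

**Theorem 6.** *Problem 2(B) is undecidable, even for one-clock plants, $\Delta=2$ and any fixed resource.*

*Proof.* Take an instance of Theorem 1. We build an arena $G$ whose rounds come in pairs. Each state records the current position in the following schedule.

In the initial pair, all actions cost 3. Min makes each token either a *flag* or a *datum* holding the state $q_0$. Then a *cycle* is repeated forever.

A cycle starts with a pair of rounds in which all actions cost 3. In the first, Max gives each flag a letter $\gamma\in\{0,1\}$, namely the bit used in $\mathrm{next}$. In the second, Min gives each datum holding $q$ a label $(q,\gamma,q',b)$. She chooses the letter $\gamma$, the state $q'$ and the bit $b$ freely.

Let $z_\gamma$ count the flags with letter $\gamma$, and let $y(q,\gamma,q',b)$ count the data with a given label. A dot denotes summation over that argument. Consider the equations
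$$y(\cdot,\gamma,\cdot,\cdot)-z_\gamma=0\qquad\text{for all }\gamma,\tag{2}$$
$$2y(q,\gamma,q',\cdot)-2M_\gamma(q,q')\,y(q,\gamma,\cdot,\cdot)=0\qquad\text{for all }q,\gamma,q',\tag{3}$$
$$2y(\cdot,\cdot,q_f,\cdot)+2y(\cdot,\cdot,\cdot,1)-y(\cdot,\cdot,\cdot,\cdot)=0.\tag{4}$$
Each left side is a sum, over the tokens, of an integer $\xi\in[-3,3]$ that depends only on the token's letter or label. For each equation, the cycle continues with a pair of rounds without choices, in which a token costs $3+\xi$ and then $3-\xi$. At the end of the cycle, each datum holds its $q'$, and letters and labels are forgotten.

Along every path of $G$, the two costs of a pair add up to 6. We show that the rate of $A_G$ satisfies
$$\alpha\le D+3\iff M_u(q_0,q_f)\le\tfrac12\ \text{ for all words }u .$$

($\Leftarrow$) In the relaxed game from mass 1, Min makes half of the mass flags. All flags play the same actions, so in each cycle they receive the same letter $\gamma$. Min gives this letter to all data and divides them according to $M_\gamma$. If $u$ is the word received so far, she sets $b=1$ on a share $\frac12-M_u(q_0,q_f)$ of the data. Then (2)–(4) hold, and every load is 3. Theorem 3 and Lemma 5(1) give $\alpha\le D+3$.

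($\Rightarrow$) By Theorem 4, for each $n$ there is a correct observer of width at most $(D+3)n+C$. The empty word satisfies the inequality, since $q_0\neq q_f$. Fix a nonempty word $u$. Consider a fault-free fleet run of $|u|$ cycles in which every copy emits $u_j$ in the first slot of cycle $j$. Below, $O(1)$ may depend on $u$ but not on $n$.

Call a copy *lost* from its first full slot onwards. Suppose that $l$ copies are lost before a pair of slots, and $l'$ more become lost during it. Subtract $Dn$ from each of the two loads. Lemma 5(2) gives
$$6(n-l-l')+7l'\le6n+2C ,$$
that is, $l'\le6l+2C$. So only $O(1)$ copies are ever lost in this run.

The other $n-O(1)$ copies follow a play of $G$ whose loads are at most $3n+C$. Each equation is tested with both signs, so for these copies the left sides of (2)–(4) are $O(1)$ in absolute value.

By (2), there are $n/2+O(1)$ data, and in cycle $j$ all but $O(1)$ of them carry the letter $u_j$. By (3) and induction on $j$, the number of data holding $q$ after cycle $j$ is
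$$\tfrac n2\,M_{u_1\cdots u_j}(q_0,q)+O(1).$$
Equation (4) in the last cycle now gives $n\,M_u(q_0,q_f)\le n/2+O(1)$. Letting $n$ grow, we obtain $M_u(q_0,q_f)\le\frac12$. ∎

## VII. Conclusion

Table I summarizes the results. They concern non-blocking, $(\Sigma,\Delta)$-diagnosable timed automata, a given resource for each observer, and sensors allotted slot by slot.

**Table I. Summary of the results**

| Question | Answer | Theorem |
|---|---|---|
| Width $w(n)$ and an optimal observer | computable | 2 |
| Growth of $w(n)$ | $\alpha n\le w(n)\le\alpha n+C$ | 4 |
| $\alpha$ to a given precision | computable | 4 |
| Is $\alpha$ rational? | not always, even with one clock | 5 |
| Is $\alpha\le k$? | undecidable, even with one clock | 6 |

Two questions remain open. Our constant $\kappa$ is doubly exponential in the size of the arena, and we do not know its true order. We also do not know whether the error stays bounded when the observers may exchange information and sensors after every event, rather than only at ticks.
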